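# A SHORT PROOF OF THE CONVERGENCE RATE FOR GREEDY PRECISION MATRIX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm GISS$^\rho$ estimates a precision matrix column by column and stops once the residual is small. Lv and Zhang proved an elementwise convergence rate for this estimator under exponential-type and polynomial-type tails. This paper gives a simpler, self-contained proof. One perturbation inequality replaces their subgradient argument, and one elementary exponential bound handles both types of tails. The tuning parameters and probability guarantees are unchanged, and the error bound is halved.

**Keywords:** Precision matrix estimation, CLIME estimator, greedy methods, perturbation of linear systems.

## 1 Introduction

Many statistical procedures require the inverse of an unknown covariance matrix. When an iterative method computes this inverse, one needs to know how accurate the iterate is when the method stops.

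Let $\mathbf X=(X_1,\dots,X_p)^T$ have covariance matrix $\Sigma_0=(\sigma^0_{ij})$ and precision matrix $\Omega_0=\Sigma_0^{-1}$. From $n\ge2$ independent copies $\mathbf X_1,\dots,\mathbf X_n$ with average $\bar{\mathbf X}$, form
$$\Sigma_n=(\hat\sigma_{ij})=\frac1{n-1}\sum_{k=1}^n(\mathbf X_k-\bar{\mathbf X})(\mathbf X_k-\bar{\mathbf X})^T .$$

Elementwise rates for the $l_1$-penalized likelihood estimator of $\Omega_0$ were obtained in [7] under an irrepresentable condition. The CLIME estimator of Cai, Liu and Luo [2] avoids that condition, at the cost of one linear program per column. In compressive sensing, Moeller and Zhang [6] developed the greedy algorithm GISS$^\rho$ from the adaptive inverse scale space method [1]. Lv and Zhang [5] used it in place of the linear programs. Their main result, [5, Theorem 4.1], states that the CLIME rate is retained when the stopping tolerance is below $1/p$.

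The proof in [5], which is the only one we know, follows the analysis of CLIME. It first bounds the error in terms of the $l_1$ norm of the output. Since a greedy output need not minimize that norm, it then bounds the norm by a subgradient argument and substitutes back. For the probability estimates it refers to two separate arguments in [2], one for each type of tail.

In this article we bound the error directly, so the $l_1$ norm of the output never appears. We also prove both probability estimates from a single lemma, with no recentering of truncated variables and no appeal to Bernstein's inequality. The ingredients are classical:

- The deterministic step is the usual perturbation argument for linear systems [4, Chapter 7]. A related decomposition for $\Sigma_n^{-1}$ appears in [8, Lemma 2.6.1], and the observation that $\Omega_0$ has a small residual is used in [2].
- The probabilistic step joins the Taylor bound used in [2] for exponential-type tails with the device of Fuk and Nagaev [3] of setting aside samples that contain a large term. A cutoff slightly below $\sqrt n$ is also used in [2].

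Section 2 fixes notation and recalls CLIME, and Section 3 describes the greedy estimator. Section 4 states the theorem, and Section 5 discusses its scope. The complete proof is in the Appendix and relies on none of the cited results.

## 2 Preliminary

### 2.1 Notations and definitions

For a vector or a matrix, $|\cdot|_\infty$ is the largest absolute value of an entry. We write $|\mathbf x|_1=\sum_j|x_j|$ and $\|A\|_{L_1}=\max_j\sum_i|a_{ij}|$. A symmetric $p\times p$ matrix $A$ satisfies
$$|A\mathbf x|_\infty\le\|A\|_{L_1}|\mathbf x|_\infty,\qquad |A\mathbf x|_\infty\le|A|_\infty|\mathbf x|_1\le p|A|_\infty|\mathbf x|_\infty. \tag{1}$$
The $i$th columns of the identity $I$ and of $\Omega_0$ are $\mathbf e_i$ and $\boldsymbol\omega_i$, and $\mathbb I$ denotes an indicator. We put
$$Y_i=X_i-\mathrm EX_i,\qquad Z_{ij}=Y_iY_j-\sigma^0_{ij},\qquad \epsilon=\sqrt{\frac{\log p}{n}}.$$
If $Z$ is a function of $\mathbf X$, then $Z^{(k)}$ is its value at $\mathbf X_k$, and $\bar Z=\frac1n\sum_kZ^{(k)}$.

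### 2.2 CLIME estimator

For each $i$, CLIME selects a vector $\boldsymbol\beta_i$ of least $l_1$ norm subject to
$$|\Sigma_n\boldsymbol\beta_i-\mathbf e_i|_\infty\le\lambda_n. \tag{2}$$
The matrix $(b_{ij})$ with columns $\boldsymbol\beta_1,\dots,\boldsymbol\beta_p$ is then symmetrized to $\hat\Omega=(\hat\omega_{ij})$, where for $i\le j$
$$\hat\omega_{ij}=\hat\omega_{ji}=\begin{cases}b_{ij},&|b_{ij}|\le|b_{ji}|,\\ b_{ji},&\text{otherwise.}\end{cases} \tag{3}$$

## 3 Sparse precision matrix estimation by GISS$^\rho$

The estimator of [5] uses (2) as a stopping rule. Fix $\rho\ge1$ and $0\le\lambda_n<1$. To compute the $i$th column, start from the time $t_1=1/|\Sigma_n\mathbf e_i|_\infty$ and the dual vector $\mathbf u(t_1)=t_1\Sigma_n\mathbf e_i$. For $k=1,2,\dots$, do the following.

1. Set $I_k=\{j:|u_j(t_k)|\ge1\}$.
2. Let $\boldsymbol\beta$ be the least squares solution of $\Sigma_n\boldsymbol\beta=\mathbf e_i$ among vectors supported on $I_k$, and set $\mathbf r_k=\mathbf e_i-\Sigma_n\boldsymbol\beta$.
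3. If $|\mathbf r_k|_\infty\le\lambda_n$, return $\boldsymbol\beta_i=\boldsymbol\beta$.
4. Otherwise continue along $\mathbf u(t)=\mathbf u(t_k)+(t-t_k)\Sigma_n\mathbf r_k$. Set $t_{k+1}=\rho t^*$, where $t^*>t_k$ is the first time at which a coordinate outside $I_k$ has absolute value $1$.

From now on, $\hat\Omega$ denotes the result of applying (3) to the returned columns.

The algorithm stops whenever $\Sigma_n$ is invertible. Indeed, $\Sigma_n\mathbf r_k$ vanishes on $I_k$ by the normal equations, and it is nonzero if $\mathbf r_k\ne0$. Step 4 therefore leaves the coordinates in $I_k$ fixed and adds at least one new index, which can happen only finitely often.

## 4 Theoretical Analysis

We work under either of the moment conditions of [2, 5].

**(C1) Exponential-type tails.** For some $0<\eta<1/4$ and $K<\infty$, we have $(\log p)/n\le\eta$, and $\mathrm Ee^{tY_i^2}\le K$ for all $i$ and all $|t|\le\eta$.

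**(C2) Polynomial-type tails.** For some $\tilde\gamma,c_1,\delta>0$ and $K<\infty$, we have $p\le c_1n^{\tilde\gamma}$, and $\mathrm E|Y_i|^{4\tilde\gamma+4+\delta}\le K$ for all $i$.

Let $\kappa=\max_{i,j}\mathrm EZ_{ij}^2$.

**Theorem 4.1.** *Let $\|\Omega_0\|_{L_1}\le M$, $\rho\ge1$ and $\tau>0$.*

- *Under (C1), put $C_0=2\eta^{-2}(2+\tau+\eta^{-1}e^2K^2)^2$ and suppose that $\lambda_n=C_0M\epsilon<1/p$. With probability at least $1-4p^{-\tau}$, GISS$^\rho$ stops and*
$$|\hat\Omega-\Omega_0|_\infty\le\frac{2C_0}{1-p\lambda_n}\,M^2\sqrt{\frac{\log p}{n}}. \tag{4}$$

- *Under (C2), put $D_0=\sqrt{(5+\tau)(\kappa+1)}$ and suppose that $\lambda_n=D_0M\epsilon<1/p$. With probability at least $1-O(n^{-\delta/8}+p^{-\tau/2})$, GISS$^\rho$ stops and*
$$|\hat\Omega-\Omega_0|_\infty\le\frac{2D_0}{1-p\lambda_n}\,M^2\sqrt{\frac{\log p}{n}}. \tag{5}$$
*The implied constant depends only on $\tilde\gamma,c_1,\delta,K,\tau$.*

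This contains [5, Theorem 4.1]. The class $U(q,s_0(p))$ assumed there consists of positive definite matrices that satisfy $\|\Omega\|_{L_1}\le M$ and an additional sparsity condition. In place of our factor $2/(1-p\lambda_n)$, that theorem has
$$3+\frac{1+3p\lambda_n}{1-p\lambda_n}=\frac4{1-p\lambda_n}.$$

## 5 Discussion and Conclusion

The convergence rate of GISS$^\rho$ follows from its stopping rule alone. When $p\lambda_n<1$, with high probability every vector satisfying (2) is close to $\boldsymbol\omega_i$. Hence (4) and (5) hold for any method that achieves (2), and neither sparsity nor $l_1$ minimization is involved.

Under (C1) the proof gives a little more. Inserting (10) into Lemma A.1 yields $|\hat\Omega-\Omega_0|_\infty\le4M\lambda_n$ throughout the range $p\lambda_n<1$, which is the bound proved for CLIME in [2]. As in [5], this range requires $n$ to be at least of order $M^2p^2\log p$. We make no claim about the greedy estimator outside it.

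## Appendix

**Lemma A.1.** *Let $\|\Omega_0\|_{L_1}\le M$, $\Delta=\Sigma_n-\Sigma_0$ and $d=M|\Delta|_\infty$. If $pd<1$, then GISS$^\rho$ stops and*
$$|\hat\Omega-\Omega_0|_\infty\le\frac{M(\lambda_n+d)}{1-pd}.$$

*Proof.* Every $\mathbf x\in\mathbb R^p$ equals $\Omega_0(\Sigma_n\mathbf x-\Delta\mathbf x)$, so (1) gives
$$|\mathbf x|_\infty\le M|\Sigma_n\mathbf x|_\infty+pd\,|\mathbf x|_\infty. \tag{6}$$
In particular $\Sigma_n$ is invertible, so the algorithm stops. For $\mathbf x=\boldsymbol\beta_i-\boldsymbol\omega_i$, (1) and (2) give
$$|\Sigma_n\mathbf x|_\infty=|(\Sigma_n\boldsymbol\beta_i-\mathbf e_i)-\Delta\boldsymbol\omega_i|_\infty\le\lambda_n+d .$$
Thus (6) yields the stated bound for each column. Since $\Omega_0$ is symmetric, (3) preserves the bound. $\square$

It remains to estimate $\Delta$. Let $\mathcal Z$ be the family of all the variables $Y_i$ and $Z_{ij}$. It has at most $2p^2$ members, each of mean zero. Put $W=\max_{Z\in\mathcal Z}|Z|$.

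**Lemma A.2.** *Let $p\ge2$, $\alpha,s>0$ and $0<b\le\infty$. With probability at least $1-4p^{-\alpha}-n\mathrm P(W>b)$, every $Z\in\mathcal Z$ satisfies*
$$|\bar Z|\le\Big(\frac{2+\alpha}{s}+\frac{s\,v_Z}{2}\Big)\epsilon,\qquad\text{where } v_Z=\mathrm E\big[Z^2e^{s\epsilon\min(|Z|,b)}\big]. \tag{7}$$

*Proof.* Put $t=s\epsilon$. For every real $z$,
$$e^{tz}\,\mathbb I(|z|\le b)\le1+tz+\tfrac12t^2z^2e^{t\min(|z|,b)}. \tag{8}$$
For $|z|\le b$ this follows from Taylor's formula. For $|z|>b$ it holds because $1+tz+\frac12t^2z^2>0$.

Fix $Z\in\mathcal Z$; we may assume $v_Z<\infty$. By (8), $\mathrm EZ=0$ and independence, the variable $e^{nt\bar Z}\prod_k\mathbb I(|Z^{(k)}|\le b)$ has mean at most $(1+t^2v_Z/2)^n\le e^{nt^2v_Z/2}$. By Markov's inequality, it exceeds $p^{2+\alpha}e^{nt^2v_Z/2}$ with probability at most $p^{-2-\alpha}$. The same is true with $-Z$ in place of $Z$.

Exclude these at most $4p^2$ events, and also the event that some $W^{(k)}$ exceeds $b$. Then all the indicators equal $1$, and taking logarithms gives $nt|\bar Z|\le(2+\alpha)\log p+nt^2v_Z/2$. This is (7). $\square$

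*Proof of Theorem 4.1.* The probability statements are vacuous for $p=1$. So let $p\ge2$, which gives $1/n\le2\epsilon^2$. By Lemma A.1 it suffices to show that $d\le\lambda_n$ with the stated probabilities. That is, we need $|\Delta|_\infty\le C_0\epsilon$ under (C1) and $|\Delta|_\infty\le D_0\epsilon$ under (C2). Both bounds come from inserting (7) into the identity
$$\hat\sigma_{ij}-\sigma^0_{ij}=\frac n{n-1}\Big(\bar Z_{ij}-\bar Y_i\bar Y_j+\frac{\sigma^0_{ij}}n\Big). \tag{9}$$

**Case (C1).** Take $\alpha=\tau$, $s=\eta$ and $b=\infty$, so that (7) holds with probability at least $1-4p^{-\tau}$. Write $C_0=2a^2$, where $a=\eta^{-1}(2+\tau+\eta^{-1}e^2K^2)$. Since $K\ge1$ and $\epsilon^2\le\eta<1/4$, we have $a\ge20$ and $\epsilon\le1/2$.

From $|Y_iY_j|\le(Y_i^2+Y_j^2)/2$ and the Cauchy–Schwarz inequality, $\mathrm Ee^{\eta|Y_iY_j|}\le K$. Jensen's inequality then gives $e^{\eta|\sigma^0_{ij}|}\le K$, and in particular $|\sigma_{ij}^0|\le K/\eta\le a$. Together with $|Y_i|\le1+Y_i^2$, these bounds show that $\mathrm Ee^{\eta|Z|}\le eK^2$ for all $Z\in\mathcal Z$. As $x^2\le8e^{x/2}$ for $x\ge0$,
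$$v_Z\le\mathrm E\big[Z^2e^{\eta|Z|/2}\big]\le8eK^2\eta^{-2}.$$
Hence (7) gives $|\bar Z|\le\eta^{-1}(2+\tau+4eK^2)\epsilon\le a\epsilon$. By (9),
$$|\Delta|_\infty\le2(a\epsilon+a^2\epsilon^2+2a\epsilon^2)\le(a^2+4a)\epsilon\le\tfrac35C_0\epsilon. \tag{10}$$
This proves (4).

**Case (C2).** All constants and thresholds for $n$ below depend only on $\tilde\gamma,c_1,\delta,K,\tau$. We may assume that $n$ is large, since bounded $n$ is covered by enlarging the constant in $O(n^{-\delta/8})$. The moment condition gives $\kappa=O(1)$ and $|\Sigma_0|_\infty=O(1)$. Take
$$\alpha=\frac\tau2,\qquad s=\sqrt{\frac{5+\tau}{\kappa+1}},\qquad b=\frac{\sqrt n}{\log n}.$$
Then $s$ lies between two positive constants, and $D_0=(5+\tau)/s=s(\kappa+1)$.

Let $r=2\tilde\gamma+2+\delta/2$, so that $\mathrm E|Y_i|^{2r}\le K$. Since $W\le\max_iY_i^2+1+|\Sigma_0|_\infty$, we have $\mathrm EW^r=O(p)$. Therefore
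$$n\mathrm P(W>b)=O(np\,b^{-r})=O\big(n^{-\delta/4}(\log n)^r\big)=O(n^{-\delta/8}),$$
and (7) holds with the required probability.

Because $p\le c_1n^{\tilde\gamma}$, both $\epsilon$ and $\epsilon b=\sqrt{\log p}/\log n$ tend to $0$. For large $n$ it follows that $v_{Z_{ij}}\le\kappa e^{s\epsilon b}\le\kappa+1$ and $v_{Y_i}=O(1)$. Thus (7) gives $\bar Y_i=O(\epsilon)$ and
$$|\bar Z_{ij}|\le\Big(\frac{4+\tau}{2s}+\frac{s(\kappa+1)}2\Big)\epsilon=\Big(D_0-\frac1{2s}\Big)\epsilon .$$
By (9), $|\Delta|_\infty\le\big(D_0-\frac1{2s}\big)\epsilon+O(\epsilon^2)\le D_0\epsilon$ for large $n$. This proves (5). $\square$
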